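# One Integer Determines the Approximation Power of Neural Networks on Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks for covariance matrices, such as SPDNet, alternate congruences $X\mapsto WXW^\top$ with activations applied to eigenvalues. To our knowledge, it has been open which functions such networks approximate at fixed depth and unlimited width. We show that the answer depends on a single integer $R$, the product of the fan-ins and the rational degrees of the inner activations. The closure of the networks is exactly the solution space of a system of differential equations of Cayley type, and the networks are universal on $n\times n$ inputs if and only if $n\le 2R$. In particular, with one congruence per unit, (1) one hidden layer is not universal for any activation once $n\ge3$, (2) a rational activation of degree $r\ge 2$ requires depth about $\log_r n$ at any width, and (3) two layers suffice for the activations of SPDNet, even without biases. The proof diagonalizes a joint invariant kernel by Schur's lemma and counts the order to which each eigenvalue vanishes.

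## 1. Introduction

Covariance descriptors, diffusion tensors and brain connectivity matrices are symmetric positive definite (SPD), and networks for such data are designed to keep their hidden features SPD. The standard design is SPDNet (Huang and Van Gool, 2017), in which congruences play the role of linear layers and spectral functions play the role of activations. It is natural to expect that sufficiently many such units in parallel approximate every continuous function, as ordinary neurons do. In this study, we show that this fails for every activation, already for $3\times3$ matrices. We then determine the closure of the networks at every depth and fan-in (Theorem 7), and find the least depth at which parallel SPDNets are universal (Theorem 13).

**Remark.** The readout is linear throughout, as in the original SPDNet. A multilayer perceptron placed after the matrix logarithm is universal by the classical theorem, since the logarithm is a homeomorphism onto a vector space. Our question concerns the matrix layers themselves.

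For real networks the corresponding question was settled between 1989 and 1993. After Cybenko (1989) and Hornik et al. (1989), Leshno et al. (1993) proved that one hidden layer is universal exactly when the activation is not a polynomial. Differential equations appear as obstructions when the weights are structured. Voigtlaender (2023) showed that shallow complex networks fail exactly for polyharmonic activations, and Pacini et al. (2025) described shallow equivariant networks by differential operators. In the real and complex theorems, a suitable activation makes one layer universal in every dimension.

In the 2010s, spectral layers entered deep learning through Ionescu et al. (2015) and Huang and Van Gool (2017). The latter authors named parallel congruence layers and other spectral activations as directions to explore, and Zhang et al. (2017) introduced layers that sum several channels. Sonoda et al. (2022) proved universality on the SPD cone for a different architecture, based on horospheres. The closest results on congruence layers are those of Oswald and Massart (2026) and Maia et al. (2026), who showed that a single chain with semi-orthogonal weights can collapse to one nonlinear layer. Their obstruction comes from the constraint on the weights. The one found here persists for arbitrary weights, biases, hidden sizes and numbers of units.

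Our tools come from two sources. Sonoda et al. (2023) showed that a kernel invariant under a joint action on data and parameters defines an intertwining operator, so that Schur's lemma gives a reconstruction formula in an irreducible representation. We apply this argument to each summand of a reducible representation, where the issue becomes which scalars vanish. The decomposition and the scalars themselves are classical in the theory of zonal polynomials (Muirhead, 1982; Faraut and Korányi, 1994). Our contribution is to identify the order of vanishing of these scalars with the depth, fan-in and activation of a network.

## 2. Preliminaries

This section recalls the layers of SPDNet and collects the algebraic and analytic facts used later.

**Notation.** $\mathbb S_n$ is the space of real symmetric $n\times n$ matrices and $\mathbb P_n$ is its positive definite cone. The space $C(\mathbb P_n)$ carries the topology of uniform convergence on compact sets, and *universal* means dense in it. We write $\partial$ for the symmetric matrix of operators $\frac{1+\delta_{ij}}2\frac{\partial}{\partial X_{ij}}$, so that
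$$q(\partial)e^{\operatorname{tr}(\Xi X)}=q(\Xi)e^{\operatorname{tr}(\Xi X)}$$
for every polynomial $q$ and $\Xi\in\mathbb S_n$. The operator $\det(\partial)$ is Cayley's operator. If $\sigma=P/Q$ is rational and in lowest terms, then $\deg\sigma:=\max(\deg P,\deg Q)$. If $\sigma$ is not a rational function on $(0,\infty)$, then $\deg\sigma:=\infty$.

### 2.1 Quick Introduction to SPDNet

A continuous function $\sigma$ on $(0,\infty)$ acts on $X=\sum_ix_ip_ip_i^\top\in\mathbb P_n$, with $p_i$ orthonormal, by $\sigma(X):=\sum_i\sigma(x_i)p_ip_i^\top$. SPDNet is built from three layers:
$$\text{BiMap: }X\mapsto WXW^\top,\qquad \text{ReEig: }X\mapsto\rho(X),\qquad\text{LogEig: }X\mapsto\log X.$$
Here $W$ has full row rank, and $\rho(t):=\max(t,\epsilon)$ for a fixed threshold $\epsilon>0$. Consecutive spectral layers merge into one. For example, BiMap–ReEig–LogEig is a single congruence followed by the activation $\log\circ\rho$.

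### 2.2 Irreducible Polynomial Representations and Schur's Lemma

Let $\mathrm{Pol}(n)$ be the real polynomials on $\mathbb S_n$. The group $GL(n)$ acts by $(g\cdot q)(X):=q(g^\top Xg)$. The Fischer product $\langle q,f\rangle:=(q(\partial)f)(0)$ is an inner product on $\mathrm{Pol}(n)$, and it also makes sense for any $f$ that is smooth near $0$. It satisfies
$$\langle pq,f\rangle=\langle q,p(\partial)f\rangle,\qquad\langle g\cdot q,f\rangle=\langle q,g^\top\cdot f\rangle.$$

Let $\Delta_i$ be the $i$-th leading principal minor, with $\Delta_0=1$. For a partition $\lambda_1\ge\dots\ge\lambda_n\ge0$, extended by $\lambda_i=0$ for $i>n$, put
$$\Delta_\lambda:=\prod_{i=1}^n(\Delta_i/\Delta_{i-1})^{\lambda_i},\qquad \mathrm{Pol}_\lambda:=\operatorname{span}\{g\cdot\Delta_\lambda:g\in GL(n)\}.$$
The elements of $\mathrm{Pol}_\lambda$ are homogeneous of degree $|\lambda|=\sum_i\lambda_i$.

**Lemma 1.** *We have the orthogonal decomposition $\mathrm{Pol}(n)=\bigoplus_\lambda\mathrm{Pol}_\lambda$. The complexification of $\mathrm{Pol}_\lambda$ is irreducible with highest weight $2\lambda$.*

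See Faraut and Korányi (1994, Section XI.2). The summands are pairwise inequivalent, so every invariant subspace is a sum of some of them. By Schur's lemma, an operator commuting with $GL(n)$ acts as a scalar on each summand.

**Lemma 2.** *If $\mathrm{Pol}_\lambda$ occurs in the span of $\mathrm{Pol}_\mu\cdot\mathrm{Pol}_\nu$, then $\lambda_i\ge\mu_i$ and $\lambda_{i+j-1}\le\mu_i+\nu_j$ for all $i,j\ge1$.*

Indeed, this span is a quotient of the tensor product, and the highest weights occurring in a tensor product satisfy Weyl's inequalities. See Fulton (2000).

### 2.3 Calculus on the Positive Definite Cone

Differential equations are understood in the sense of distributions.

**Lemma 3.** *Let $q_1,\dots,q_N\in \mathrm{Pol}(n)$ be homogeneous. Every $f\in C(\mathbb P_n)$ with $q_i(\partial)f=0$ for all $i$ is a locally uniform limit of polynomial solutions of the same system.*

*Proof.* Averaging $f(X+B)$ against smooth densities in $B$, supported in $\mathbb P_n$ near $0$, reduces the claim to smooth $f$. By the Malgrange–Ehrenpreis–Palamodov approximation theorem, on a convex open set the exponential-polynomial solutions of a constant coefficient system span a dense subspace of the smooth solutions (Hörmander, 1990, Section 7.6). These solutions are entire. Since the $q_i$ are homogeneous, each homogeneous term of their Taylor series is again a solution. Truncate the series and take real parts. ∎

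The next lemma combines Löwner's (1934) relation between rank and rational degree with the Daleckiĭ–Kreĭn formula (Bhatia, 1997, Section V.3). Let $\mathbf 1$ denote the all-ones vector.

**Lemma 4.** *Let $\sigma\in C(0,\infty)$ be differentiable on a dense set, and let $r$ be an integer with $1\le r\le\deg\sigma$. There are a diagonal $D\in\mathbb P_{2r}$ and a matrix $\Lambda\in\mathbb S_{2r}$ of rank at least $r$ such that*
$$\sigma(D+x\mathbf 1\mathbf 1^\top)=\sigma(D)+x\Lambda+o(x)\qquad(x\to0).$$

*Proof.* Choose distinct points of differentiability $t_1,\dots,t_r$. On the set of remaining points of differentiability, the functions $b_i(t):=(\sigma(t)-\sigma(t_i))/(t-t_i)$ are linearly independent. Otherwise
$$\sigma(t)\sum_i\frac{a_i}{t-t_i}=\sum_i\frac{a_i\sigma(t_i)}{t-t_i}$$
on a dense set for some $a\ne0$, which gives $\deg\sigma\le r-1$. So this set contains points $t_{r+1},\dots,t_{2r}$ for which $[b_i(t_{r+j})]_{i,j\le r}$ is invertible.

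Put $D:=\operatorname{diag}(t_1,\dots,t_{2r})$. Its eigenvalues are simple, so the eigenvalues and eigenprojections of $D+x\mathbf 1\mathbf 1^\top$ are smooth near $x=0$. The chain rule gives the expansion, with $\Lambda_{ii}=\sigma'(t_i)$ and $\Lambda_{ij}=(\sigma(t_i)-\sigma(t_j))/(t_i-t_j)$ for $i\ne j$. This matrix contains the invertible block above. ∎

## 3. Main Results

We define the networks and their index, state the main theorem, and prove it through a description of the polynomials that the networks can reach.

Fix a depth $L\ge1$ and fan-ins $c_1,\dots,c_L\ge1$. Fix also nonconstant continuous activations $\sigma_1,\dots,\sigma_{L-1}:(0,\infty)\to(0,\infty)$ and a continuous activation $\sigma_L:(0,\infty)\to\mathbb R$.

**Definition 5 (Congruence Network).** The only unit of level $0$ is the input $X\in\mathbb P_n$. A unit of level $\ell\ge1$ is a matrix-valued function
$$Y=\sigma_\ell\Big(B+\sum_{j=1}^{c_\ell}W_jY_jW_j^\top\Big),$$
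where $Y_1,\dots,Y_{c_\ell}$ are units of level $\ell-1$, with repetitions allowed. The size of $Y$ is arbitrary. The parameters are real, with $B\succeq0$ and $B+\sum_jW_jW_j^\top\succ0$, so that the argument of $\sigma_\ell$, called the pre-activation, is positive definite. A *network* is a finite sum $a+\sum_i\operatorname{tr}(C_iY_i)$ with $a\in\mathbb R$, symmetric matrices $C_i$, and units $Y_i$ of level $L$.

When all fan-ins equal $1$, a network consists of any number of parallel SPDNet-type chains followed by a linear readout.

**Definition 6 (Index).** The *index* of the architecture is
$$R:=\prod_{\ell=1}^Lc_\ell\ \prod_{\ell=1}^{L-1}\deg\sigma_\ell\ \in\{1,2,\dots,\infty\}.$$

**Theorem 7.** *Suppose that each of $\sigma_1,\dots,\sigma_{L-1}$ is differentiable on a dense set and that $\sigma_L$ is not a polynomial. If $R<\infty$, then the closure of the networks in $C(\mathbb P_n)$ is the set of all continuous $f$ satisfying*
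$$\det(U\partial U^\top)^{R+1}f=0\qquad\text{for all }U\in\mathbb R^{(2R+1)\times n}.\tag{$E_R$}$$
*If $R=\infty$, the closure is $C(\mathbb P_n)$. In particular, the networks are universal if and only if $n\le2R$.*

Thus depth, fan-in and rational degree can be traded for one another exactly, and the choice of the last activation has no further effect. The differentiability assumption holds for every monotone or locally Lipschitz activation.

### 3.1 Eigenvalues of a Joint Invariant Kernel

For $X,A\in\mathbb S_n$ with $AX$ small, put
$$\psi(X,A):=-\log\det(I-AX)=\sum_{k\ge1}\frac1k\operatorname{tr}\big((AX)^k\big).$$
This kernel is symmetric in $X$ and $A$, and invariant under $(X,A)\mapsto(g^\top Xg,\ g^{-1}Ag^{-\top})$. For $A=W^\top W$, its $k$-th term is a multiple of the trace of $(WXW^\top)^k$, a shallow unit with monomial activation.

The following is the classical binomial formula (Muirhead, 1982, Section 7.3), written as a reconstruction formula.

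**Lemma 8.** *For $q\in\mathrm{Pol}_\lambda$ and $s\in\mathbb R$,*
$$\big\langle q,e^{s\psi(X,\cdot)}\big\rangle=(s)_\lambda\,q(X),\qquad(s)_\lambda:=\prod_{i=1}^n\prod_{j=1}^{\lambda_i}\Big(s+j-1-\frac{i-1}2\Big).\tag{1}$$
*The polynomial $(s)_\lambda$ vanishes at $s=0$ to order at most $R$ if and only if $\lambda_{2R+1}\le R$.*

*Proof.* Denote the left side by $T_sq(X)$. It is a polynomial in $X$ and $s$. Joint invariance gives $\psi(g^\top Xg,A)=\psi(X,gAg^\top)$, and hence
$$(g\cdot T_sq)(X)=\big\langle q,g^\top\cdot e^{s\psi(X,\cdot)}\big\rangle=T_s(g\cdot q)(X).$$
By Schur's lemma, $T_s$ is a scalar on $\mathrm{Pol}_\lambda$. Since $\Delta_\lambda(I)=1$, this scalar is $T_s\Delta_\lambda(I)$.

Take $s=N/2$ with an integer $N\ge n$, and let $Y=\frac12GG^\top$ for an $n\times N$ standard Gaussian matrix $G$. Then $e^{s\psi(I,A)}=\mathbb E\,e^{\operatorname{tr}(AY)}$, so the scalar is $\mathbb E\,\Delta_\lambda(Y)$. By Bartlett's decomposition (Muirhead, 1982, Section 3.2), the ratios $\Delta_i(Y)/\Delta_{i-1}(Y)$ are independent Gamma variables with shapes $s-(i-1)/2$ and scale $1$. Their moments give $(s)_\lambda$. Both sides of (1) are polynomial in $s$, so the identity holds for all $s$.

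The factors vanishing at $s=0$ are those with $(i,j)=(1,1),(3,2),(5,3),\dots$. If one of these pairs occurs in the product, then so do all earlier ones. The $(R+1)$-st pair occurs exactly when $\lambda_{2R+1}\ge R+1$. ∎

### 3.2 Polynomials of a Given Index

For finite $R\ge1$, put
$$\mathcal H_R(n):=\bigoplus_{\lambda:\ \lambda_{2R+1}\le R}\mathrm{Pol}_\lambda.$$

**Proposition 9.**

1. *$\mathcal H_1(n)$ contains $\operatorname{tr}((AX)^k)$ for all $A\in\mathbb S_n$ and $k\ge1$. It is spanned by the constants and those traces with $A\in\mathbb P_n$.*
2. *$\mathcal H_R(n)$ is the span of the products of $R$ elements of $\mathcal H_1(n)$.*
3. *$\mathcal H_R(n)$ is the space of polynomial solutions of $(E_R)$. In particular, it is invariant under translations and under $X\mapsto\eta X$ for real $\eta\neq0$.*

*Proof.* If $\lambda_3\ge2$, then $(s)_\lambda$ vanishes to order at least two at $s=0$. Differentiating (1) once and using the symmetry of $\psi$, we get
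$$\langle q,\psi(\cdot,A)\rangle=0\qquad\text{for all }q\in\mathcal H_1(n)^\perp,\ A\in\mathbb S_n.\tag{2}$$
Hence every $\operatorname{tr}((AX)^k)$ lies in $\mathcal H_1(n)$.

Now let $\lambda_{2R+1}\le R$, and let $j\le R$ be the order of vanishing of $(s)_\lambda$ at $0$. Differentiating (1) $j$ times shows that every $q\in\mathrm{Pol}_\lambda$ is a nonzero multiple of $\langle q,\psi(X,\cdot)^j\rangle$. Only the part of $\psi^j$ of degree $|\lambda|$ in $A$ contributes. On polynomials of that degree, the functional $\langle q,\cdot\rangle$ is a finite linear combination of evaluations at points of the open set $\mathbb P_n$. So $q$ is a linear combination of products of $j$ traces $\operatorname{tr}((AX)^k)$ with $A\in\mathbb P_n$.

This proves part 1. Since $1\in\mathcal H_1$, it also proves one inclusion of part 2. For the other, Lemma 2 gives $\lambda_{2(a+b)+1}\le\mu_{2a+1}+\nu_{2b+1}$, so $\mathcal H_a\mathcal H_b\subset\mathcal H_{a+b}$.

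For part 3, put $m:=2R+1$. If $m>n$, both spaces are $\mathrm{Pol}(n)$, so let $m\le n$. The polynomial $p_U(\Xi):=\det(U\Xi U^\top)^{R+1}$ belongs to $\mathrm{Pol}_\mu$, where $\mu$ has $m$ parts equal to $R+1$. By Lemma 2, all its polynomial multiples are orthogonal to $\mathcal H_R$. For $f\in\mathcal H_R$ we therefore have $\langle q,p_U(\partial)f\rangle=0$ for every $q$, so $f$ solves $(E_R)$.

Conversely, the polynomial solutions form a $GL(n)$-invariant subspace. It suffices to show that $\Delta_\lambda$ is not a solution when $\lambda_m\ge R+1$. Take $U=[I_m\ 0]$, so that $p_U(\partial)$ differentiates only in the upper left block $X'\in\mathbb S_m$. The restriction $p(X'):=\Delta_\lambda(X'\oplus I_{n-m})$ factors as $\det(X')^{R+1}q(X')$ with $q$ a polynomial. Hence
$$\langle q,\det(\partial)^{R+1}p\rangle=\langle p,p\rangle>0,$$
and $\Delta_\lambda$ is not a solution. ∎

The next two lemmas say that the index counts the copies of $X$ inside one large matrix. The first gives the upper bound on the closure, and the second gives the lower bound.

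**Lemma 10.** *Let $B$ be complex symmetric and let $W_1,\dots,W_R$ be complex matrices. The function*
$$X\mapsto\log\Big|\det\Big(B+\sum_{a=1}^RW_aXW_a^\top\Big)\Big|$$
*solves $(E_R)$ wherever the determinant is nonzero.*

*Proof.* Fix such a point $X_0$. Let $F(X_1,\dots,X_R)$ be a branch of $\log\det M$ near $(X_0,\dots,X_0)$, where $M:=B+\sum_aW_aX_aW_a^\top$. Adding $H$ to $X_a$ changes $F$ by $-\psi(H,A)$, where $A:=-W_a^\top M^{-1}W_a$.

Identity (2) is polynomial in $A$, so it also holds for complex symmetric $A$. Thus $q(\partial_{X_a})F$ vanishes identically for every $a$ and every $q\in\mathcal H_1^\perp$. It follows that each homogeneous Taylor term of $F$ at $(X_0,\dots,X_0)$ lies in the complexification of $\mathcal H_1^{\otimes R}$.

On the diagonal $X_1=\dots=X_R$, these terms are sums of products of $R$ elements of $\mathcal H_1$. They solve $(E_R)$ by Proposition 9. Hence so does the analytic function $F(X,\dots,X)$ near $X_0$, and so does its real part. ∎

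**Lemma 11.** *Let $\eta_1,\dots,\eta_r$ be nonzero real numbers. For every $f\in\mathcal H_{rk}(n)$ there is $F\in\mathcal H_k(rn)$ with*
$$f(X)=F(\eta_1X\oplus\dots\oplus\eta_rX).$$

*Proof.* We first show that for $f_1,\dots,f_r\in\mathcal H_1(n)$ there is $F\in\mathcal H_1(rn)$ with
$$F(X_1\oplus\dots\oplus X_r)=f_1(X_1)\cdots f_r(X_r).\tag{3}$$
Differentiating $\operatorname{tr}((AX)^{j+1})$ in $A$ shows that $u^\top X(AX)^jv\in\mathcal H_1$ for all vectors $u,v$ and all $j\ge0$. By Proposition 9(1), these functions and the constants span $\mathcal H_1$. A constant factor in (3) is handled by leaving out its block, with the corresponding rows and columns of $A$ set to zero. So we may assume $f_a(X)=u_a^\top X(A_aX)^{j_a}v_a$.

Let $E_a$ be the block matrix with $v_au_{a+1}^\top$ in position $(a,a+1)$ and zeros elsewhere. Put
$$A:=\bigoplus_{a=1}^rt_aA_a+\sum_{a=1}^{r-1}z_a(E_a+E_a^\top),\qquad j:=r-1+\sum_aj_a.$$
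Let $u$ be $u_1$ placed in the first block, and let $v$ be $v_r$ placed in the last block. Define $F(Z)$ as the coefficient of $z_1\cdots z_{r-1}\,t_1^{j_1}\cdots t_r^{j_r}$ in $u^\top Z(AZ)^jv$. Then $F\in\mathcal H_1(rn)$.

For block diagonal $Z$, the terms of $u^\top Z(AZ)^jv$ correspond to walks from block $1$ to block $r$. A walk that uses each link exactly once must cross the links forwards and in order, and the exponent $j_a$ fixes the number of steps it spends in block $a$. So exactly one walk contributes, and it gives (3).

By Proposition 9(2), $f$ is a sum of products $\prod_{a\le r,\,b\le k}f_{ab}$ with $f_{ab}\in\mathcal H_1(n)$. For each $b$, apply (3) to the functions $f_{ab}(\cdot/\eta_a)$ to obtain $F_b\in\mathcal H_1(rn)$. Then $F_1\cdots F_k\in\mathcal H_k(rn)$ represents this product. ∎

### 3.3 Proof of Theorem 7

**Every network solves $(E_R)$.** Let $R<\infty$. Fix a network and a closed ball $K\subset\mathbb P_n$. Choose a compact interval $J\subset(0,\infty)$ whose interior contains the spectra of all pre-activations for $X\in K$.

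The network depends continuously in $C(K)$ on the restrictions of its activations to $J$, and $(E_R)$ is preserved by uniform limits. So we may perturb the activations in two ways.

- For $\ell<L$, put $r_\ell:=\deg\sigma_\ell$. Perturb the denominator of $\sigma_\ell$ to a real polynomial of degree exactly $r_\ell$ with simple roots. Then, with constants depending on $\ell$,
$$\sigma_\ell(t)=d-\sum_{j=1}^{r_\ell}\frac{\gamma_j^2}{t-p_j},\qquad\gamma_j\in\mathbb C,\quad p_j\in\mathbb C\setminus J.$$
- Replace $\sigma_L$ by a linear combination of the functions $(t+b)^{-1}$ with $b>0$. Their closed span contains all positive powers of $(t+1)^{-1}$, so it is $C(J)$ by the Stone–Weierstrass theorem.

Let $Z$ be a pre-activation of level $L$. We have
$$\operatorname{tr}\big(C(Z+bI)^{-1}\big)=\frac{d}{d\delta}\Big|_{\delta=0}\log\det(Z+bI+\delta C),$$
and the difference quotients converge uniformly on $K$. By linearity, it suffices to treat $\log\det(Z+bI+\delta C)$ for small $\delta$.

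Call $\det(B+\sum_{i=1}^NW_iY_iW_i^\top)$ an *$(\ell,N)$-determinant* if the $Y_i$ are units of level $\ell$, $B$ is complex symmetric, the $W_i$ are complex, and it has no zero on $K$. Zero weights are allowed, so $N$ may always be increased. We must treat the logarithm of an $(L-1,c_L)$-determinant.

For $\ell\ge1$, write $Y_i=\sigma_\ell(Z_i)$. Let $\mathbf W$ be the block row $(\gamma_jW_i)_{i,j}$ and let $\mathbf Z:=\bigoplus_{i,j}(Z_i-p_jI)$. The Schur complement formula, as used in symmetric realization theory (Helton et al., 2006), gives
$$\det\Big(B+\sum_iW_i\sigma_\ell(Z_i)W_i^\top\Big)=\frac1{\det\mathbf Z}\det\begin{pmatrix}B+d\sum_iW_iW_i^\top&\mathbf W\\ \mathbf W^\top&\mathbf Z\end{pmatrix}.$$
Neither determinant on the right vanishes on $K$. The matrix $\mathbf Z$ has $Nr_\ell$ blocks, each a constant plus $c_\ell$ congruences of units of level $\ell-1$. So every $(\ell,N)$-determinant is a quotient of two $(\ell-1,Nr_\ell c_\ell)$-determinants.

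Descending to level $0$, our function becomes a signed sum of logarithms of absolute values of $(0,R)$-determinants. By Lemma 10 it solves $(E_R)$ in the interior of $K$. Since $K$ was arbitrary, every network solves $(E_R)$ on $\mathbb P_n$, and so does every limit of networks.

**Every solution is a limit of networks.** Say that an architecture *reaches* $k$ if the closure of its networks contains $\mathcal H_k(n)$ for every input size $n$.

*Step 1: one layer with fan-in $1$ reaches $1$.* We use the argument of Leshno et al. (1993). Let $\Sigma$ be the closed span in $C(0,\infty)$ of the functions $\sigma_L(at+b)$ with $a,b>0$. For $\chi\in C_c^\infty(0,\infty)$, it contains $t\mapsto\int\sigma_L(b)\chi(b-at)\,db$. Hence it contains the $k$-th right derivative at $a=0$, which is $(-t)^k\int\sigma_L\chi^{(k)}$. Since $\sigma_L$ is not a polynomial, for each $k$ the integral is nonzero for some $\chi$. So $t^k\in\Sigma$.

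For invertible $W$, each $\sigma_L(aWXW^\top+bI)$ is a unit. Therefore the closure contains $\operatorname{tr}((WXW^\top)^k)$ for every $k$, and Proposition 9(1) applies.

*Step 2: if an architecture with first fan-in $1$ reaches $k$, then raising that fan-in to $c$ makes it reach $ck$.* For $W=[W_1\ \cdots\ W_c]$ we have
$$W(X\oplus\dots\oplus X)W^\top=\sum_{j=1}^cW_jXW_j^\top.$$
So a network of the old architecture on $\mathbb P_{cn}$, evaluated at $X\oplus\dots\oplus X$, is a network of the new one on $\mathbb P_n$. Apply Lemma 11 with all $\eta_a=1$.

*Step 3: if an architecture reaches $k$, then prepending a layer with fan-in $1$ and an inner activation $\sigma$ makes it reach $rk$, for every positive integer $r\le\deg\sigma$.* Take $D$ and $\Lambda$ from Lemma 4. Choose $V\in\mathbb R^{r\times2r}$ with $V\Lambda V^\top=\operatorname{diag}(\eta_1,\dots,\eta_r)$ and all $\eta_a\ne0$. Then $V$ has full row rank. For $\delta>0$, put
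$$\Phi_\delta(X):=(V\otimes I_n)\ \sigma\big(D\otimes I_n+\delta\,\mathbf 1\mathbf 1^\top\otimes X\big)\ (V\otimes I_n)^\top\in\mathbb P_{rn}.$$
The middle factor is a unit with $W=\sqrt\delta\,\mathbf 1\otimes I_n$ and $B=D\otimes I_n$. The outer congruence is absorbed into the weights of the next layer. Hence $F\circ\Phi_\delta$ lies in the new closure for every $F\in\mathcal H_k(rn)$.

If $X=\sum_ix_ip_ip_i^\top$, the middle factor equals $\sum_i\sigma(D+\delta x_i\mathbf 1\mathbf 1^\top)\otimes p_ip_i^\top$. With $Y_0:=V\sigma(D)V^\top\otimes I_n$, Lemma 4 gives
$$\frac{\Phi_\delta(X)-Y_0}{\delta}\longrightarrow\eta_1X\oplus\dots\oplus\eta_rX\qquad(\delta\to0),$$
uniformly on compact sets. Given $f\in\mathcal H_{rk}(n)$, take $F$ from Lemma 11. By Proposition 9(3), $F_\delta(Y):=F((Y-Y_0)/\delta)$ belongs to $\mathcal H_k(rn)$. So $F_\delta\circ\Phi_\delta$ lies in the new closure, and it converges to $f$.

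*Conclusion.* Build the architecture from the last layer to the first, using Steps 1–3. If $R<\infty$, it reaches $R$. By Proposition 9(3) and Lemma 3, applied to a basis of the operators in $(E_R)$, the closure then contains every continuous solution. If $R=\infty$, it reaches arbitrarily large integers, so the closure contains all polynomials.

Finally, the operators in $(E_R)$ are all zero when $n\le2R$, while $e^{\operatorname{tr}X}$ is not a solution when $n>2R$. ∎

## 4. Examples

### 4.1 Shallow Networks

The smallest case already departs from the classical theorem.

**Example 12.** Let $L=c_1=1$, so that $R=1$. Since $(E_1)$ is linear, every function
$$N(X)=a+\sum_i\operatorname{tr}\big(C_i\,\sigma_i(W_iXW_i^\top+B_i)\big)$$
solves it, even if each unit has its own continuous activation. So shallow networks are never universal for $n\ge3$. For $n\le2$, they are universal with any non-polynomial activation.

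For $n\ge3$, the theorem decides individual targets.

- We have $\det(U\partial U^\top)^2\,h(\operatorname{tr}X)=\det(UU^\top)^2\,h^{(6)}(\operatorname{tr}X)$. So $h(\operatorname{tr}X)$ can be approximated exactly when $h$ is a polynomial of degree at most five. In particular, the logarithm of the total variance, $\log\operatorname{tr}X$, cannot be approximated.
- By (1), $q(\partial)(\det X)^s=(-s)_\lambda\,q(-X^{-1})(\det X)^s$ for $q\in\mathrm{Pol}_\lambda$. For $\lambda=(2,2,2)$, the constant is $s^2(s^2-1)(s^2-\frac14)$. So $(\det X)^s$ can be approximated exactly when $s\in\{0,\pm\frac12,\pm1\}$.

The obstruction is local and also holds in $L^1$. If $\mathcal D$ is an operator from $(E_1)$ and $\chi$ is a test function on an open set $\Omega\subset\mathbb P_n$, then every shallow network $N$ satisfies
$$\|f-N\|_{L^1(\Omega)}\,\|\mathcal D\chi\|_\infty\ge\Big|\int f\,\mathcal D\chi\Big|.$$
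For $f=\log\operatorname{tr}X$ and any nonempty $\Omega$, the right side is positive for suitable $\mathcal D$ and $\chi$.

### 4.2 Original SPDNet

SPDNet has no additive biases. For the activations $\rho$ and $\log\circ\rho$, this does not change the shallow closure. On a compact interval, their dilates and the constants span the piecewise linear functions of $t$ and of $\log t$, respectively, so Step 1 goes through with $b=0$. Hence parallel BiMap–ReEig–LogEig branches with full-rank weights approximate exactly the solutions of $(E_1)$.

One more BiMap removes the obstruction, without biases and without enlarging any matrix.

**Theorem 13.** *Let $n\ge2$. The constants and the functions*
$$X\mapsto\operatorname{tr}\Big(C\log\big(W_2\,\rho(W_1XW_1^\top)\,W_2^\top\big)\Big),$$
*with $W_1\in GL(n)$, $W_2\in\mathbb R^{2\times n}$ of rank two, and $C\in\mathbb S_2$, span a dense subspace of $C(\mathbb P_n)$.*

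The proof is in Appendix A. For $n\ge3$, the least number of BiMap layers at which parallel SPDNets are universal is therefore two.

The freedom in the weights matters. If all weights have orthonormal rows, then every ReEig is inactive on the open set $\{X\succ\epsilon I\}$. A chain of any depth is shallow there, and Example 12 applies.

### 4.3 Deep and Multi-Channel Networks

For ordinary real networks with a non-polynomial activation, extra depth does not enlarge the closure. Here it can do so at arbitrarily large depths.

**Example 14.** Let all fan-ins be $1$, and let every layer use the same positive non-polynomial activation $\sigma$, differentiable on a dense set. Let $n\ge3$. Theorem 7 gives:

| Activation | Index | Least universal depth |
|---|---|---|
| rational of degree $1$ | $1$ | none |
| rational of degree $r\ge2$ | $r^{L-1}$ | $1+\lceil\log_r(n/2)\rceil$ |
| not rational | $\infty$ for $L\ge2$ | $2$ |

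For instance, the smooth rectifier $\sigma(t)=t+\epsilon^2/(t+\epsilon)$ has degree two and needs exactly $\lceil\log_2n\rceil$ layers.

The hierarchy is strict until universality is reached. If $n>2R$, then $(\operatorname{tr}X)^{(2R+1)(R+1)}$ violates $(E_R)$. It solves $(E_{R'})$ for every $R'>R$, because its degree is less than the order of those equations.

**Example 15.** One layer with fan-in $c$ and a non-polynomial activation has index $c$, so it is universal exactly when $c\ge n/2$. More generally, for a continuous non-polynomial $h$ on $(0,\infty)$ and a nonzero $\Xi\succeq0$, the ordinary neuron $h(\operatorname{tr}(\Xi X))$ can be approximated at index $R$ exactly when $\operatorname{rank}\Xi\le2R$.

## 5. Discussion

We determined the closure of congruence networks of fixed depth and unlimited width. The logarithm of $\det(I-AX)$ generates the shallow networks, and its powers up to $R$ generate the networks of index $R$. Schur's lemma turns this into a count of vanishing factors in $(s)_\lambda$, and the half-integer shifts in those factors produce the threshold $n\le2R$. For design, the result means that adding parallel branches cannot compensate for a small index. Summing channels before the activation can, and so can placing a free congruence between two spectral layers.

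The results concern density and give no approximation rates. The lower bound in Theorem 7 uses biases and hidden matrices larger than the input, and it does not cover polynomial last activations or nowhere differentiable inner ones. Theorem 13 removes the biases and the larger matrices only for the activations of SPDNet. For complex Hermitian inputs the shifts in $(s)_\lambda$ are integers, and we expect the threshold $n\le R$, but we have not proved this here.

## Appendix A. Proof for Original SPDNet

### A.1 Preliminaries

Let $\mathbb H:=\{Y\in\mathbb P_2:\det Y=1\}$, with distance $d$ given by $\cosh d(Y,Z)=\frac12\operatorname{tr}(Z^{-1}Y)$. This is the hyperboloid model of the hyperbolic plane, and $SL(2)$ acts on it by the isometries $Y\mapsto gYg^\top$. The point with polar coordinates $(r,\theta)$ about $I$ has eigenvalues $e^{\pm r}$ and logarithm
$$\log Y=r\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.$$
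The area element is $\sinh r\,dr\,d\theta$, and the Laplacian on radial functions is $\mathcal L=\partial_r^2+\coth r\,\partial_r$.

**Lemma 16.** *Let $\tau$ be a compactly supported signed measure on $\mathbb H$. If $\tau$ annihilates the constants and all functions $\operatorname{tr}(C\log(gYg^\top))$ with $g\in SL(2)$ and traceless $C\in\mathbb S_2$, then $\tau=0$.*

*Proof.* The entries of $\log(gYg^\top)$ give normal coordinates of $Y$ about $Z=(g^\top g)^{-1}$. The gradient of $d(Y,\cdot)^2$ at $Z$ is $-2\exp_Z^{-1}Y$. So the smooth function $Z\mapsto\int d(Y,Z)^2\,d\tau(Y)$ has zero gradient and is constant. Direct computation gives
$$\mathcal L(r^2)=2+2r\coth r,\qquad\mathcal L^2(r^2)=2+2u(r),\qquad u(r):=\frac{r\coth r-1}{\sinh^2r}>0.$$
Since $\tau$ has total mass zero, it follows that
$$\int u(d(Y,Z))\,d\tau(Y)=0\qquad\text{for all }Z\in\mathbb H.\tag{4}$$

For real $s$ with $|s|<1$, put $\kappa(s):=\int u(d(I,Z))\,Z_{11}^s\,dZ$. This integral is positive. It is finite because $u(r)=O(re^{-2r})$ and $e^{-r}\le Z_{11}\le e^r$. Writing $Y=gg^\top$ with $g\in SL(2)$ lower triangular and substituting $Z=gZ'g^\top$, we have $Z_{11}=Y_{11}Z'_{11}$. Therefore
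$$\int u(d(Y,Z))\,(w^\top Zw)^s\,dZ=\kappa(s)\,(w^\top Yw)^s$$
for $w=e_1$, and by rotation and scaling for all $w\ne0$.

Together with (4) and Fubini's theorem, this gives $\int(w^\top Yw)^s\,d\tau(Y)=0$ for $|s|<1$. The integral is entire in $s$, so it vanishes for all $s$. By Lemma 1 with $n=2$, every polynomial on $\mathbb S_2$ is a linear combination of functions $(w^\top Yw)^k(\det Y)^j$. Since $\det Y=1$ on $\mathbb H$, the measure $\tau$ annihilates all polynomials, and hence $\tau=0$. ∎

### A.2 Proof of Theorem 13

ReEig collapses a whole order interval to one point. We use Lemma 16 to measure the mass of that point.

By the Hahn–Banach theorem, it suffices to show that a compactly supported signed measure $\tau$ on $\mathbb P_n$ annihilating all the stated functions is zero. For $P\in\mathbb P_n$, take $W_1=\sqrt\epsilon\,P^{-1/2}$ and put $M_P(X):=\rho(W_1XW_1^\top)$. Define $\pi:\mathbb P_2\to\mathbb H$ by $\pi(Y):=Y/\sqrt{\det Y}$.

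Fix $U\in\mathbb R^{2\times n}$ of rank two, and let $\tau'$ be the image of $\tau$ under $X\mapsto\pi(UM_P(X)U^\top)$. For traceless $C$, the function $\operatorname{tr}(C\log Y)$ is unchanged when $Y$ is rescaled. Taking $W_2=gU$ therefore shows that $\tau'$ satisfies the hypothesis of Lemma 16, so $\tau'=0$. In particular, its mass at $\pi(UU^\top)$ is zero:
$$\tau\{X:\ UM_P(X)U^\top\text{ is proportional to }UU^\top\}=0.\tag{5}$$

If $M$ is a scalar matrix, then $UMU^\top$ is proportional to $UU^\top$ for every $U$. Otherwise this holds only on a proper algebraic set of matrices $U$, as one sees by taking as rows two eigenvectors with different eigenvalues. Averaging (5) over a standard Gaussian $U$ thus gives
$$\tau\{X:\ M_P(X)\text{ is scalar}\}=0\qquad\text{for every }P\in\mathbb P_n.\tag{6}$$

Now $M_P(X)$ is scalar exactly when $X\preceq P$ or $X=tP$ for some $t>1$. For fixed $X$, the second case occurs only for a Lebesgue-null set of $P$, because $n\ge2$. Let $A\in\mathbb P_n$ and integrate (6) against $e^{-\operatorname{tr}(AP)}\,dP$. By Fubini's theorem,
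$$0=\int\!\!\int_{P\succeq X}e^{-\operatorname{tr}(AP)}\,dP\,d\tau(X)=\Big(\int_{\mathbb P_n}e^{-\operatorname{tr}(AP)}\,dP\Big)\int e^{-\operatorname{tr}(AX)}\,d\tau(X).$$
The first factor is finite and positive. So the Laplace transform of $\tau$, which is entire, vanishes on the open set $\mathbb P_n$. Hence $\tau=0$. ∎
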